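# From Disagreement to Uniqueness: A Square-Root Law for Model Ecosystems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can differ from each of its peers and still be reproduced by routing queries among them. Here we determine how much uniqueness pairwise disagreement guarantees when behaviour is measured in $L^2$. Any $N$ models at pairwise distance at least $\gamma$ contain a sequence of at least $N^{1/2-4\varepsilon}/6$ models, each at distance at least $\varepsilon\gamma$ from every mixture of its predecessors. If the largest distance is at most $\kappa\gamma$, they also contain a sub-ecosystem of at least $N^{-12\varepsilon}\sqrt{\varepsilon N/\kappa}/20$ models, each at distance at least $\varepsilon\gamma$ from every mixture of the other members. Both bounds hold for all $0<\varepsilon\le1/4$, in any dimension, and their exponents are optimal as $\varepsilon\to0$. For Hilbert space, the first removes the dependence on diameter from the convexified packing theorem of Artstein, Milman, Szarek and Tomczak-Jaegermann. The proof transports Gaussian probes to models and applies the functional Santaló inequality. We also prove a converse for convex classes whose local Gaussian dimension is small compared with their entropy. For these classes the same square root gives, to leading order in the logarithm, the worst-case number of models left after consolidation and the worst-case size at which an ecosystem saturates.

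## Introduction

An operator who maintains many models wants to know how many are needed. The easiest evidence to collect is a table of pairwise disagreements. You [1] observed that this table answers a different question, because a model far from each peer may be close to a convex combination of peers. That work measures uniqueness by the peer-inexpressible residual (PIER), which remains after a model is projected onto the convex hull of its peers in $L^2$. It reports large gaps between disagreement and PIER in practice, uses PIER to prune ecosystems, and conjectures that growing ecosystems saturate at a rate governed by their dimension.

These observations share one quantitative question. If $N$ models are pairwise different, how many of them can be chosen so that none is replaceable by a mixture of the rest? If the answer could be very small, routing might absorb almost any amount of diversity. If it were always close to $N$, routing would offer little beyond replacing a model by its nearest neighbour.

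Geometrically, the question asks for a large subset in convex position with a margin. Without a margin, the Erdős–Szekeres theorem [2] gives a subset of logarithmic size in a planar set in general position. Polynomial bounds are known for sets in a fixed dimension that are almost as dense as a grid [3,4]. Model responses, however, are functions, and need not be dense in any space of small dimension.

The closest dimension-free result is due to Artstein, Milman, Szarek and Tomczak-Jaegermann [5]. They call a sequence *convexly separated* if each point is far from the convex hull of its predecessors. They showed that the longest such sequence is at least a fixed power of the packing number when the set is an ellipsoid. For other sets, in Hilbert space and more generally in $K$-convex spaces, their power depends on the diameter. The comparison is delicate. By their Theorem 2, a universal power for all norms would imply Pietsch's duality conjecture for metric entropy, which holds when one body is Euclidean [6] but fails in general [7].

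We settle the comparison in Hilbert space. For every finite set, with no assumption on convexity, dimension or diameter, the power can be taken arbitrarily close to $1/2$ at a margin that is a constant fraction of the separation. No power above $1/2$ is possible. For the leave-one-out audit of [1], the corresponding count is $\sqrt{N/\kappa}$ up to an arbitrarily small power of $N$, where $\kappa$ is the ratio of the largest to the smallest distance.

The proof puts a price on each model and lets a random Gaussian probe select the model with the best score net of price. A model can resist certification in two ways: it can be nearly optimal for many probes, or its typical probe can have many nearly optimal models. The functional Santaló inequality bounds the product of these two quantities, and balancing them gives the square root.

The Results section states this law, a converse for convex classes, and the consequences for saturation. The Methods section describes the construction and lists the published inequalities we use. Formal statements and complete proofs are in the Appendix.

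## Results

### Diversity, Uniqueness and Consolidation

**Notation.** As in [1], all models are evaluated under a common fitting design, and each is identified with its response function in $L^2(\mathbb P_{\rm fit})$. We use only that this is a real Hilbert space, with norm $|\cdot|$ and closed unit ball $B$. The norm of the PIER of a target $y$ with peer set $E$ is $\operatorname{dist}(y,\operatorname{conv}E)$. The distance to the empty set is infinite. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

A finite family of models is

- *$\gamma$-separated* if all pairwise distances are at least $\gamma$;
- *$\gamma$-admissible* if it can be ordered so that each model is at distance at least $\gamma$ from the convex hull of its predecessors;
- *$\gamma$-unique* if each model is at distance at least $\gamma$ from the convex hull of all the other members.

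Each condition implies the one before it. Admissibility is the convex separation of [5]. It describes a registry that accepts a model only when its PIER against the incumbents has norm at least $\gamma$.

For a compact class $F$ of behaviours, the *diversity* $M(F,\gamma)$ is the largest size of a $\gamma$-separated subset. The *uniqueness capacity* $U(F,\gamma)$ is the largest size of a $\gamma$-unique subset. The *consolidation number* $V(F,\gamma)$ is the least $n$ such that every finite ecosystem in $F$ has at most $n$ members whose convex hull is at distance less than $\gamma$ from every member. No member of a $\gamma$-unique family can be dropped, and a maximal separated subset always suffices. Hence
$$
U(F,\gamma)\le V(F,\gamma)\le M(F,\gamma). \tag{1}
$$

### Disagreement Forces Uniqueness

Take any $\gamma$-separated ecosystem of $N\ge2$ models and any $0<\varepsilon\le1/4$. Our main result, Theorem 5 in Appendix A, shows that the ecosystem contains an $\varepsilon\gamma$-admissible family of size at least
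$$
\frac16\,N^{1/2-4\varepsilon}. \tag{2}
$$
If its diameter is at most $\kappa\gamma$, it contains an $\varepsilon\gamma$-unique family of size at least
$$
\frac1{20}\,N^{-12\varepsilon}\sqrt{\frac{\varepsilon N}{\kappa}}. \tag{3}
$$
Both guarantees can be read from the table of pairwise distances.

Passing to a sub-ecosystem is necessary, since all but a few models may lie inside the hull of those few. The dependence on $\kappa$ in (3) is also necessary, since a unique family on a line has at most two members.

The exponents are optimal (Proposition 8). For each fixed margin and each real $\alpha\ge1$, there are grids with $N\asymp\kappa^\alpha$ whose unique subfamilies have size $O(\sqrt{N/\kappa}\,\log N)$. In a $d$-dimensional cubic grid, admissible families have size $O(N^{1/2+1/(2d)})$.

### The Square Root Is Exact for Convex Classes of Small Local Dimension

A class is closed under routing when it is convex. Let $K$ be compact and convex, with diameter $\kappa\gamma\ge\gamma$. Define its local Gaussian dimension by
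$$
k=1+\gamma^{-2}\,w\big((K-K)\cap\gamma B\big)^2, \tag{4}
$$
where $w$ is Gaussian width. This is at most $1+\dim K$, and can be finite when $K$ is infinite-dimensional.

Write $M=M(K,\gamma)$. When $k$ is finite, Theorem 7 in Appendix B shows that both $\log U(K,\gamma)$ and $\log V(K,\gamma)$ equal
$$
\frac12\log\frac M\kappa+O\!\left(k\log\Big(2+\frac{\log M}{k}\Big)\right). \tag{5}
$$
The error is $o(\log M)$ whenever $k=o(\log M)$. As $\gamma\to0$, this covers every finite-dimensional class and ellipsoids with exponentially decaying axes. Formula (5) is uninformative when $k$ is of order $\log M$, although (2) and (3) still apply.

In the regime $k=o(\log M)$, replacing each model by a single nearby model may require keeping $M^{1-o(1)}$ models. Routing reduces the worst-case count to $M^{1/2+o(1)}/\sqrt\kappa$, and no further.

### Saturation Under Worst-Case Sampling

Suppose models are drawn independently from an unknown law on a compact class $F$. Let $\pi_n$ be the supremum, over such laws, of the probability that a new model has PIER norm at least $\gamma$ against $n$ earlier ones. Proposition 9 shows that
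$$
1-\frac n{U(F,\gamma)}\le\pi_n\le\frac{U(F,\gamma)}{n+1}.
$$
Worst-case saturation therefore occurs at $n\asymp U(F,\gamma)$.

If $F$ has box dimension $s\ge1$, then (3) places this point no earlier than $\gamma^{-(s-1)/2+o(1)}$. A convex body of dimension $s$ attains that rate. This gives a worst-case version of the saturation conjecture in [1], for task manifolds and for classes with no smooth structure. A particular sampling law may saturate earlier.

## Discussion

Disagreement says little about whether a given model is replaceable. In $L^2$, it nevertheless determines the logarithm of the largest admissible family to within a factor of about two, after a constant change of margin. Grids show that this factor is real, and (5) shows that the square root is shared by all convex classes of small local dimension.

The results concern the $L^2$ norm of the population residual. The score reported in [1] is its mean absolute value. If the fitting and evaluation designs coincide and responses lie in $[0,1]$, that score is at least the squared $L^2$ norm. We do not prove a version with a proportional margin in $L^1$ or total variation. By [5,7], some restriction on the norm is unavoidable.

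Two questions remain within Hilbert space. We do not know whether one absolute margin gives a constant multiple of $\sqrt N$ in (2). Our bound achieves that size at a margin of order $\gamma/\log N$. In addition, although the construction uses only pairwise distances, we have not analysed its running time or its behaviour when those distances are estimated.

## Methods

### Probes and Certificates

A finite ecosystem spans a finite-dimensional space, which we identify with $\mathbb R^d$. No estimate depends on $d$. A *probe* is a vector $u$ that gives model $y$ the score $\langle u,y\rangle$. If $\langle u,y-y'\rangle\ge t>0$ for every peer $y'$, then $y$ is at distance at least $t/|u|$ from the peer hull. Each of our lower bounds on PIER comes with such a probe.

Throughout, $G$ is a standard Gaussian vector. The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{x\in T}\langle G,x\rangle$. In infinite dimension it is the supremum of the widths of finite subsets.

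### Prices, Cells and Regrets

Given distinct models $y_j$ and real prices $a_j$, put
$$
\phi(g)=\max_j\{\langle g,y_j\rangle-a_j\},\qquad r_i(g)=\phi(g)-\langle g,y_i\rangle+a_i\ge0.
$$
Thus $r_i(g)$ is the regret of choosing model $i$ under probe $g$. The *cell* $Q_i=\{g:r_i(g)=0\}$ is closed and convex. The cells partition the space up to a null set, so the weights $p_i=\mathbb P(G\in Q_i)$ sum to one. We write $p(I)=\sum_{i\in I}p_i$. These are the power cells of semi-discrete optimal transport [8].

Each model has two candidate probes,
$$
f_i=\mathbb E[G\mid G\in Q_i],\qquad b_i=\frac{\mathbb E[Ge^{-r_i(G)}]}{Z_i},\qquad\text{where } Z_i=\mathbb E e^{-r_i(G)}\ge p_i.
$$
The first, defined when $p_i>0$, averages the probes for which model $i$ wins. The second averages those for which it nearly wins. We show that one of the two choices certifies many models at once.

### Published Inequalities

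The main theorem uses only the first of the following results.

**(I) Functional Santaló inequality** [9,10]. Let $\Phi,H\ge0$ be Borel functions on $\mathbb R^d$ with $\Phi(g)H(z)\le e^{-\langle g,z\rangle}$ for all $g,z$. If $\Phi$ has finite positive integral and barycentre zero, then $\int\Phi\int H\le(2\pi)^d$.

**(II) Matrix deviation** [11, Theorem 9.1.1]. If $\mathsf G$ is an $m\times d$ standard Gaussian matrix and $T=-T$ is bounded, then $\mathbb E\sup_{x\in T}\big||\mathsf Gx|-\sqrt m\,|x|\big|\le Cw(T)$.

**(III) Sudakov minoration** [11, Section 7.4]. If $T$ contains $n$ points that are $r$-separated, then $r\sqrt{\log n}\le Cw(T)$.

**(IV) Milman's ellipsoid and the difference body** [12,13]. Every symmetric convex body in $\mathbb R^m$ is covered by $C^m$ translates of some ellipsoid of the same volume. Every convex body $P\subset\mathbb R^m$ satisfies $\operatorname{vol}(P-P)\le4^m\operatorname{vol}P$.

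We also use two elementary Gaussian bounds. A standard normal variable exceeds $t\ge0$ with probability at most $\frac12e^{-t^2/2}$. A set of $N$ points of diameter $\rho$ has width at most $\rho\sqrt{2\log N}$.

# Appendix

## A. The Square-Root Law for Arbitrary Ecosystems

This appendix proves (2) and (3), using the notation of the Methods.

### A.1 The Candidate Probes Are Short

A Gaussian vector has length about $\sqrt d$. The following standard estimate shows that averaging removes this dependence on dimension.

**Proposition 1 (Length of the probes).** *If $p_i>0$, then $|f_i|$ and $|b_i|$ are at most $\sqrt{2\log(1/p_i)}$.*

*Proof.* Let $0\le\rho\le1$ be a function with $Z=\mathbb E\rho(G)>0$, and put $b=\mathbb E[G\rho(G)]/Z$. Jensen's inequality gives
$$
e^{|b|^2}\le Z^{-1}\,\mathbb E\big[e^{\langle b,G\rangle}\rho(G)\big]\le Z^{-1}e^{|b|^2/2}.
$$
Thus $|b|^2\le2\log(1/Z)$. Apply this with $\rho=\mathbf 1_{Q_i}$ and with $\rho=e^{-r_i}$. In both cases $Z\ge p_i$. ∎

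### A.2 An Uncertainty Principle for Models and Probes

Fix $\tau>0$ and define
$$
S_i=\{j:\ \langle b_i,y_j\rangle-a_j>\langle b_i,y_i\rangle-a_i-\tau\},\qquad
T_i=\{j:\ p_j>0,\ r_i(f_j)<\tau\}.
$$
The set $S_i$ consists of the models that the probe $b_i$ fails to exclude. The set $T_i$ consists of the models $j$ whose probe $f_j$ fails to exclude $i$. Both contain $i$ when $p_i>0$.

The next proposition is the central step. The integral of $H$ in its proof is a form of the Wills functional [14]. Volume products have been used in the opposite direction, and in fixed dimension, to construct small approximating polytopes [15].

**Proposition 2 (Uncertainty principle).** *Suppose that $N\ge2$, that there are at most $N$ models, and that their pairwise distances are at least $\sqrt{8\log N}$. Then, for all prices and every $i$,*
$$
|S_i|\;p(T_i)\le2e^{2\tau}.
$$

*Proof.* We bound $Z_i$ from both sides. On $Q_j$ the function $r_i$ is affine, and $f_j\in Q_j$. Jensen's inequality on each cell of positive weight gives
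$$
Z_i\ge\sum_{j:\,p_j>0}p_je^{-r_i(f_j)}\ge e^{-\tau}p(T_i). \tag{6}
$$

For the upper bound, write $b=b_i$ and $c_j=b+y_j-y_i$. Define
$$
\Phi(g)=\exp\Big(-r_i(g+b)-\tfrac12|g+b|^2\Big),\qquad
H(z)=e^{-\tau}\max_{j\in S_i}e^{-|z-c_j|^2/2}.
$$
By the definitions of $Z_i$ and $b_i$, the function $\Phi$ has integral $(2\pi)^{d/2}Z_i$ and barycentre zero. For $j\in S_i$,
$$
r_i(g+b)\ge\langle g+b,y_j-y_i\rangle-a_j+a_i\ge\langle g,y_j-y_i\rangle-\tau.
$$
Expanding $|g+b|^2$ and discarding $|b|^2$ yields
$$
-\log\Phi(g)\ge\tfrac12|g|^2+\langle g,c_j\rangle-\tau.
$$
Given $z$, choose $j$ to attain the maximum defining $H(z)$. Then
$$
-\log\big(\Phi(g)H(z)\big)\ge\tfrac12|g|^2+\tfrac12|z-c_j|^2+\langle g,c_j\rangle\ge\langle g,z\rangle.
$$
Inequality (I) now gives $Z_i\int H\le(2\pi)^{d/2}$.

To bound $\int H$ from below, let $W_j$ be the Voronoi cell of $c_j$ among the points $(c_l)_{l\in S_i}$. Then
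$$
\int H=e^{-\tau}(2\pi)^{d/2}\sum_{j\in S_i}\mathbb P(c_j+G\in W_j).
$$
The point $c_j+G$ leaves $W_j$ only if $\langle G,c_l-c_j\rangle\ge|c_l-c_j|^2/2$ for some $l\ne j$. Each of these events has probability at most $\frac12e^{-|y_l-y_j|^2/8}\le1/(2N)$. Every summand is therefore at least $1/2$, and
$$
Z_i\,|S_i|\le2e^\tau. \tag{7}
$$
Combining (6) and (7) proves the claim. ∎

### A.3 Selecting a Certified Family

**Proposition 3 (Selection).** *Under the assumptions of Proposition 2, suppose that $p_j\le1/m$ for all $j$, where $m>0$. Let $I$ be a set of indices, each with $p_i>0$. There are a subset $J\subset I$ and probes $u_i\in\{f_i,b_i\}$ such that*
$$
|J|\ge\frac{p(I)}{4\sqrt2}\,e^{-\tau}\sqrt m
$$
*and*
$$
\langle u_i,y_i-y_j\rangle\ge a_i-a_j+\tau\qquad\text{for all distinct }i,j\in J. \tag{8}
$$

*Proof.* Put $\delta=e^\tau\sqrt{2/m}$. Since $p(S_i)\le|S_i|/m$, Proposition 2 gives $p(S_i)\,p(T_i)\le\delta^2$. Consequently one of the sets
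$$
\{i\in I:p(S_i)\le\delta\},\qquad\{i\in I:p(T_i)\le\delta\}
$$
has weight at least $p(I)/2$. Call it $I'$. Put $A_i=S_i$ in the first case and $A_i=T_i$ in the second. Then $i\in A_i$ and $p(A_i)\le\delta$ for all $i\in I'$.

We select indices greedily, as in Turán's theorem. For any nonempty remaining set $W\subset I'$,
$$
\sum_{i\in W}p_i\,p(\{j\in W:i\in A_j\})=\sum_{j\in W}p_j\,p(A_j\cap W)\le\delta\,p(W).
$$
Some $i\in W$ therefore has $p(\{j\in W:i\in A_j\})\le\delta$. Select it, and delete both this set and $A_i$ from $W$. Each step removes weight at most $2\delta$. Starting from $I'$, we obtain a set $J$ of at least $p(I)/(4\delta)$ indices, with $j\notin A_i$ for all distinct $i,j\in J$.

In the first case, $j\notin S_i$ is exactly (8) with $u_i=b_i$. In the second, $i\notin T_j$ gives
$$
\tau\le r_j(f_i)=\langle f_i,y_i-y_j\rangle-a_i+a_j,
$$
which is (8) with $u_i=f_i$. ∎

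### A.4 Prices That Spread the Probes

**Proposition 4 (Balancing prices).** *Given $n$ distinct models and a real number $0<m\le n$, there are prices with $\min_ja_j=0$ such that $p_j\le1/m$ for all $j$, with equality whenever $a_j>0$.*

*Proof.* Minimise
$$
\Psi(a)=\mathbb E\phi(G)+\frac1m\sum_ja_j
$$
over $a\in[0,\infty)^n$. Subtracting $t=\min_ja_j$ from every price changes $\Psi$ by $t-nt/m\le0$. When some price is zero, $\mathbb E\phi(G)\ge0$, so $\Psi(a)\ge\sum_ja_j/m$. By continuity, a global minimiser with smallest price zero exists.

Ties in the maximum defining $\phi(G)$ have probability zero. Hence $\Psi$ is differentiable, with $\partial\Psi/\partial a_j=1/m-p_j$. The first-order conditions on the orthant are the stated conclusions. ∎

### A.5 The Main Theorem

**Theorem 5 (Square-root law).** *Let $N\ge2$ points of a real Hilbert space be $\gamma$-separated, and let $0<\varepsilon\le1/4$.*

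*(a) They contain an $\varepsilon\gamma$-admissible family of size at least $\frac16N^{1/2-4\varepsilon}$.*

*(b) If their diameter is at most $\kappa\gamma$, they contain an $\varepsilon\gamma$-unique family of size at least $\frac1{20}N^{-12\varepsilon}\sqrt{\varepsilon N/\kappa}$.*

*Proof.* Work in the span of the points. Put $\Lambda=\log N$, and rescale so that $\gamma=\sqrt{8\Lambda}$.

*Part (a).* Proposition 4 with $m=N$ gives prices with $p_j=1/N$ for all $j$. Apply Proposition 3 to all indices, with $\tau=4\varepsilon\Lambda$. It gives a set $J$ of size at least $N^{1/2-4\varepsilon}/(4\sqrt2)$, and $4\sqrt2<6$.

Order $J$ by increasing price. If $j$ precedes $i$, then (8) gives $\langle u_i,y_i-y_j\rangle\ge\tau$. By Proposition 1, $|u_i|\le\sqrt{2\Lambda}$. The distance from $y_i$ to the hull of its predecessors is therefore at least $\tau/\sqrt{2\Lambda}=\varepsilon\gamma$.

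*Part (b).* For $N<4$ the claimed size is less than one, so assume $N\ge4$. To use (8) in both directions, we need prices that are nearly equal. We obtain them by repeatedly removing the models with positive price. Set
$$
\tau=12\varepsilon\Lambda,\qquad q=\Big\lceil\frac{8\kappa}{3\varepsilon}\Big\rceil,\qquad m=\frac Nq.
$$
Since $\kappa\ge1$ and $\varepsilon\le1/4$, we have $q\le3\kappa/\varepsilon$.

Let $E_0$ be the whole ecosystem. For $t=0,\dots,q-1$, apply Proposition 4 to $E_t$ with this value of $m$, and let $E_{t+1}$ be the nonempty set of models with price zero. A model with positive price has weight $1/m$, so at most $m$ models are removed in each round. Thus $|E_t|\ge N-tm\ge m$ for $t\le q-1$, and every round is well defined.

In round $t$, the function $\phi(g)$ is at least the largest score in $E_{t+1}$. It is at most the largest score in $E_t$ minus the price of the winning model. Taking expectations gives
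$$
w(E_{t+1})\le\mathbb E\phi(G)\le w(E_t)-\sum_jp_ja_j.
$$
All these widths are nonnegative, and $w(E_0)\le\kappa\gamma\sqrt{2\Lambda}=4\kappa\Lambda$. In some round, therefore,
$$
\sum_jp_ja_j\le\frac{4\kappa\Lambda}q\le\frac\tau8.
$$

Fix that round, and let $I$ consist of its models with $a_j\le\tau/2$ and $p_j\ge1/(4N)$. By Markov's inequality, the first condition excludes weight at most $1/4$. The second also excludes weight at most $1/4$, so $p(I)\ge1/2$. Proposition 3, applied to the models of that round, gives $J\subset I$ with
$$
|J|\ge\frac1{8\sqrt2}\,N^{-12\varepsilon}\sqrt{\frac{\varepsilon N}{3\kappa}}\ge\frac1{20}\,N^{-12\varepsilon}\sqrt{\frac{\varepsilon N}\kappa}.
$$
Prices in $J$ lie in $[0,\tau/2]$, so (8) gives $\langle u_i,y_i-y_j\rangle\ge\tau/2$ for all distinct $i,j\in J$. Proposition 1 gives $|u_i|\le\sqrt{2\log(4N)}\le2\sqrt\Lambda$. Each member of $J$ is therefore at distance at least $3\varepsilon\sqrt\Lambda\ge\varepsilon\gamma$ from the hull of the others. ∎

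## B. The Converse for Convex Classes

The upper bound combines classical tools. Square-root bounds for polytope approximation in fixed dimension go back to Dudley [16] and to Bronshteyn and Ivanov [17]; see also [15]. We adapt their argument to an ellipsoid, and reduce a general class to that case using (II) and (IV).

### B.1 Consolidation Inside an Ellipsoid

**Proposition 6 (Ellipsoids).** *Let $\mathcal E\subset\mathbb R^m$, $m\ge2$, be an ellipsoid with semi-axes $\sigma_1\ge\dots\ge\sigma_m\ge1$. Then*
$$
V(\mathcal E,1/2)\le7^m\big(2\log_2(16\sigma_1)+3\big)\sqrt{\sigma_2\cdots\sigma_m}.
$$

*Proof.* Centre $\mathcal E$ at the origin and use its principal axes as coordinates. Fix a nonempty finite subset $E$. For each probe $u$, let $y(u)$ maximise $\langle u,\cdot\rangle$ over $E$.

Divide the unit probes into classes. Those with $|u_1|\le1/(16\sigma_1)$ form one class. Multiply each remaining probe by a factor in $[1,2)$ so that $|u_1|$ becomes a power of two, and classify it by the resulting value of $u_1$. There are at most $2\log_2(16\sigma_1)+3$ classes. For rescaled probes $u,v$ in the same class,
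$$
(u_1-v_1)\big(y_1(u)-y_1(v)\big)\le1/4. \tag{9}
$$

Define $z(u)\in\mathbb R^{m-1}$ by
$$
z_j(u)=\sigma_j^{-1/2}y_j(u)+\sigma_j^{1/2}u_j,\qquad j=2,\dots,m.
$$
Let $\mathcal E'$ be the centred ellipsoid with semi-axes $\sqrt{\sigma_2},\dots,\sqrt{\sigma_m}$. Since $y(u)\in\mathcal E$ and $|u|\le2$, we have $z(u)\in3\mathcal E'$.

In each class, choose a maximal set of probes $v$ whose images $z(v)$ are $1$-separated, and keep the models $y(v)$. The ellipsoid $\mathcal E'$ contains the unit ball, so the disjoint open balls of radius $1/2$ around these images lie in $\frac72\mathcal E'$. Comparing volumes, we keep at most $7^{m-1}\sqrt{\sigma_2\cdots\sigma_m}$ models per class.

Every rescaled probe $u$ has a chosen probe $v$ in its class with $|z(u)-z(v)|<1$. Using the optimality of $y(v)$ for $v$, then (9) and the inequality $4\langle\xi,\zeta\rangle\le|\xi+\zeta|^2$, we obtain
$$
\langle u,y(u)-y(v)\rangle\le\langle u-v,y(u)-y(v)\rangle\le\tfrac14+\tfrac14|z(u)-z(v)|^2<\tfrac12.
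$$
Rescaled probes have length at least one. In every unit direction, therefore, the best kept score is less than $1/2$ below the best score in $E$. Taking the direction from the kept hull to any point of $E$ outside it shows that this point is at distance less than $1/2$. ∎

### B.2 General Convex Classes

**Theorem 7 (Capacity and consolidation of a convex class).** *Let $K$ be a compact convex subset of a real Hilbert space, with diameter $\kappa\gamma\ge\gamma$. Suppose that $k$ in (4) is finite, and put $M=M(K,\gamma)$. Then*
$$
\Big(2+\frac{\log M}k\Big)^{-Ck}\sqrt{\frac M\kappa}\ \le\ U(K,\gamma)\ \le\ V(K,\gamma)\ \le\ e^{Ck}\log(eM)\sqrt{\frac M\kappa}.
$$
*In particular, (5) holds.*

*Proof.* Rescale so that $\gamma=1$. The middle inequality is (1).

*Lower bound.* The set $D=K-K$ is convex and contains zero, so $w(D\cap rB)\le r\sqrt k$ for $r\ge1$. By (III), for $r\ge1$ a ball of radius $2r$ centred in $K$ contains at most $e^{Ck}$ points of any $r$-separated subset of $K$. At most $M(K,2r)$ such balls cover $K$. Hence
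$$
M(K,r)\le e^{Ck}M(K,2r).
$$
Let $s$ be the least power of two that is at least $4+(\log M)/k$, and put $N=M(K,s)$. Iterating the last inequality gives $s^{-Ck}M\le N\le M$.

If $N\ge2$, apply Theorem 5(b) to $N$ points with separation $s$ and diameter at most $(\kappa/s)s$, taking $\varepsilon=1/s$. This gives
$$
U(K,1)\ge\tfrac1{20}N^{-12/s}\sqrt{N/\kappa},
$$
which is also trivially true if $N=1$. Since $N^{-12/s}\ge e^{-12k}$, the lower bound follows.

*Upper bound.* Fix a finite ecosystem $E\subset K$. Let $K_0$ be the convex hull of $E$ and two points of $K$ at distance $\kappa$. This set is finite-dimensional. Put $D_0=K_0-K_0$.

Apply (II) to $D_0\cap\frac14B$, whose width is at most $\sqrt k$. For $m=\lceil Ck\rceil\ge2$ with $C$ large enough, some realisation of $\Pi=\mathsf G/\sqrt m$ satisfies $\big||\Pi x|-|x|\big|\le1/8$ on this set. Any longer vector of $D_0$ can be scaled down to length $1/4$ within $D_0$. Thus, for all $x\in D_0$,
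$$
|x|\le\max\{\tfrac14,\,2|\Pi x|\},\qquad|\Pi x|\le\tfrac32\max\{\tfrac14,\,|x|\}. \tag{10}
$$
It follows that $\Pi K_0$ contains a segment of length at least $\kappa/2$ and is covered by $M$ balls of radius $3/2$.

From now on $B$ denotes the unit ball of $\mathbb R^m$. Put $P=\Pi K_0+\frac12B$, so that $\operatorname{vol}P\le2^mM\operatorname{vol}B$. The body $P-P$ contains both $B$ and a translate of $\Pi K_0$. By (IV), it is covered by $C^m$ translates of a centred ellipsoid $\mathcal E_0$ of volume at most $8^mM\operatorname{vol}B$.

Increase to $1$ every semi-axis of $\mathcal E_0$ that is smaller than $1$. Call the result $\mathcal E$, with semi-axes $\sigma_1\ge\dots\ge\sigma_m\ge1$. Then $\mathcal E\subset\mathcal E_0+B$, and this sum is covered by $C^m$ translates of $2\mathcal E_0$. Also, $C^m$ translates of $\mathcal E$ cover a segment of length $\kappa/2$. These two facts give
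$$
\sigma_1\le\sigma_1\cdots\sigma_m\le C^mM,\qquad\sigma_1\ge C^{-m}\kappa.
$$

Split $\Pi E$ among the $C^m$ translates of $\mathcal E$, and apply Proposition 6 to each part. Keep one preimage in $E$ of each selected point. The number of models kept is at most $C^m\log(eM)\sqrt{M/\kappa}$.

Every $y\in E$ now has a mixture $\bar y$ of kept models with $|\Pi(y-\bar y)|<1/2$. Since $y-\bar y\in D_0$, inequality (10) gives $|y-\bar y|<1$. This proves the upper bound.

Finally, $\log(eM)\le(1+(\log M)/k)^k$ because $k\ge1$. Taking logarithms gives (5). ∎

## C. Sharpness and Saturation

### C.1 The Exponents Cannot Be Improved

**Proposition 8 (Grids).** *Fix $0<\varepsilon\le1$. Implied constants may depend on $\varepsilon$ and on $\alpha$ or $d$.*

*(a) For every real $\alpha\ge1$, there are arbitrarily large $1$-separated sets of diameter $\kappa$ and size $N\asymp\kappa^\alpha$ whose $\varepsilon$-unique subsets have size $O(\sqrt{N/\kappa}\,\log N)$.*

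*(b) For every integer $d\ge1$, there are arbitrarily large $1$-separated sets of size $N$ whose $\varepsilon$-admissible subsets have size $O(N^{1/2+1/(2d)})$.*

*Proof.* For (a), put $d=\lfloor\alpha\rfloor$ and take the integer points of the box $K=[0,\rho]^d\times[0,\rho^{\alpha-d}]$, with $\rho$ large. Both the grid and the box have diameter of order $\rho$. Both $N$ and $M(K,\varepsilon)$ are of order $\rho^\alpha$. Apply the upper bound of Theorem 7 at margin $\varepsilon$, where $k\le d+2$.

For (b), take the integer points of $[0,\rho]^d$. Let $P_t$ be the convex hull of the first $t$ points of an admissible sequence. For the next point $y$, there is a unit vector $u$ with $\langle u,y-x\rangle\ge\varepsilon$ for all $x\in P_t$. The cap
$$
\{z\in y+\rho B:\ \langle u,z-y\rangle>\rho-\varepsilon\}
$$
lies in $P_{t+1}+\rho B$ and is disjoint from $P_t+\rho B$. Its volume is of order $\rho^{(d-1)/2}$. Every set $P_t+\rho B$ has volume at most $(3\rho)^d$, so the sequence has length $O(\rho^{(d+1)/2})$. Since $N\asymp\rho^d$, the claim follows. ∎

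### C.2 The Saturation Point

The upper bound below uses the exchangeability argument of Efron [18].

**Proposition 9 (Worst-case saturation).** *Let $F$ be a nonempty compact subset of a real Hilbert space, and put $U=U(F,\gamma)$. Define*
$$
\pi_n=\sup\mathbb P\big(\operatorname{dist}(Y_0,\operatorname{conv}\{Y_1,\dots,Y_n\})\ge\gamma\big),
$$
*where the supremum is over independent, identically distributed $Y_0,\dots,Y_n$ with values in $F$. Then*
$$
1-\frac nU\le\pi_n\le\frac U{n+1}.
$$
*If $M(F,\gamma)=\gamma^{-s+o(1)}$ as $\gamma\to0$, with $1\le s<\infty$, then*
$$
\gamma^{-(s-1)/2+o(1)}\le U(F,\gamma)\le\gamma^{-s+o(1)}.
$$
*The lower rate is attained when $F$ is a convex body of dimension $s$.*

*Proof.* Among the $n+1$ sampled models, those at distance at least $\gamma$ from the hull of the rest form a $\gamma$-unique family. There are at most $U$ of them, and exchangeability gives $\pi_n\le U/(n+1)$.

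For the lower bound, sample uniformly from a $\gamma$-unique family of size $U$. The required event holds whenever $Y_0$ differs from all of $Y_1,\dots,Y_n$. This has probability $(1-1/U)^n\ge1-n/U$.

The upper rate follows from (1). For the lower rate, fix $0<\varepsilon\le1/4$ and apply Theorem 5(b) to a largest $(\gamma/\varepsilon)$-separated subset of $F$. It has $N=\gamma^{-s+o(1)}$ members, and we may take $\kappa=O(1/\gamma)$. Therefore
$$
\liminf_{\gamma\to0}\frac{\log U(F,\gamma)}{\log(1/\gamma)}\ge\frac{s-1}2-12\varepsilon s.
$$
Let $\varepsilon\to0$. For a convex body of dimension $s$, Theorem 7 with $k\le s+1$ gives the matching upper bound. ∎
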